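\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tD}{\widetilde D}
\newcommand{\xin}{x^{\rm in}}
\allowdisplaybreaks

\title{Acceleration and Deterministic Oracle Complexity for a Class of\\ Optimal Design Criteria at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
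\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many gradients a deterministic method needs to compute an optimal experimental design to high accuracy. We consider the concave, homogeneous criteria that satisfy Yu's conditions for the monotonicity of the multiplicative algorithm. These include the D-, A-, c- and $p^{\rm th}$-mean criteria with $0<p\le1$, and the optimal design may be singular. For $d$ parameters, a finite design space and efficiency $1-\eps$ with $\eps\le1/d$, we prove three results. First, an accelerated multiplicative algorithm needs $\tO(d^{1/4}\eps^{-1/2})$ evaluations of the gradient and of the leverage scores, with $O(n)$ further work per evaluation for $n$ design points. Second, a level method with more expensive iterations needs only $\tO((d/\eps)^{1/3})$ gradients. Neither bound depends on the conditioning of the data. Third, every deterministic method needs $\Omega(\min\{(d/\eps)^{1/3},\,d^2/\ln d\})$ gradients for some problem in the class.
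\end{abstract}

\section{Introduction}\label{sec:intro}

In optimal experimental design (OED), one distributes observations over $n$ candidate experiments in order to estimate a parameter in $\bbR^d$. Experiment $i$ has an information matrix $A_i\succeq0$, and we assume that $A_i\ne0$ and $\sum_iA_i\succ0$. For $x\in\bbR^n$, let $M(x):=\sum_{i=1}^nx_iA_i$. Given a criterion $\phi$ on the cone $\bbS^d_{++}$ of positive definite matrices, the problem is
\begin{equation}
f^*:=\sup_{w\in\Delta_n^+}\ \{f(w):=\phi(M(w))\},\qquad
\Delta_n^+:=\Big\{w\ge0:\ \sum_iw_i=1,\ M(w)\succ0\Big\}. \tag{OED}\label{eq:OED}
\end{equation}

A standard method for \eqref{eq:OED} is the multiplicative algorithm (MA) of Silvey, Titterington and Torsney~\cite{STT}. It replaces $w_i$ by a multiple of $w_i\nabla_if(w)^\lambda$, where $\lambda\in(0,1]$. Yu~\cite{Yu} proved that MA is monotonic when $\psi(X):=-\phi(X^{-1})$ has the following properties on $\bbS^d_{++}$:
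\begin{enumerate}[label=(A\arabic*)]
\item $\psi$ is differentiable;
\item $\psi$ is isotonic, i.e., nondecreasing in the Loewner order;
\item $\psi$ is concave.
\end{enumerate}
Zhao~\cite{Zhao} gave a short proof of this fact from the matrix Cauchy--Schwarz (MCS) inequality. He also pointed out two difficulties. The objective has no Lipschitz gradient on $\Delta_n^+$, so the usual theory of first-order methods does not apply. In addition, MA can break down when the optimal moment matrix is singular.

We ask how fast a first-order method can be on this class. To have a convex problem and a meaningful notion of efficiency, we add the usual requirement that $\phi$ be an information function~\cite[Chapter~5]{Puk}:
\begin{enumerate}[label=(A\arabic*),start=4]
\item $\phi$ is positive and concave, and $\phi(tM)=t\phi(M)$ for all $t>0$.
\end{enumerate}
We call $w\in\Delta_n^+$ \emph{$\eps$-optimal} if $f(w)\ge(1-\eps)f^*$. For $Q\in\bbR^{d\times s}$ of rank $s$, the main examples are
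\begin{equation}\label{eq:examples}
\phi(M)=\det(Q^\top M^{-1}Q)^{-1/s}\qquad\text{and}\qquad
\phi(M)=\big(\tr\,(Q^\top M^{-1}Q)^p\big)^{-1/p},\quad 0<p\le1 .
\end{equation}
They satisfy (A4) by \cite[Chapters~5 and~6]{Puk}. They satisfy (A3) because $\phi(X^{-1})$ is the reciprocal of a positive concave function of $X$. Up to increasing transformations, they include the D-, A-, c- and $p^{\rm th}$-mean criteria. We do not assume that $f^*$ is attained. Admitting singular moment matrices in~\eqref{eq:examples}, as in \cite[Section~3]{Zhao}, does not change $f^*$: mixing a design with a fraction $t$ of the uniform design retains a fraction $1-t$ of its value.

Our algorithms know $A_1,\dots,A_n$, and access $\phi$ through an \emph{oracle} that returns $\phi(M)$ and $\nabla\phi(M)$ at any $M\succ0$. Throughout,
\[
0<\eps\le1/d,\qquad L:=\ln(8nd/\eps)>2,
\]
and $\tO(\cdot)$ hides powers of $L$.

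Most known rates concern the D-criterion. For it, MA needs $\tO(1/\eps)$ iterations~\cite{CCLY,ZhaoGMG,ChuLi}, and the high-accuracy regime is studied in~\cite{LYJGH}. For the A-criterion, Ahipa\c{s}ao\u{g}lu~\cite{Ahi} analyzed Frank--Wolfe methods, with bounds of order $1/\eps$. The c- and A-criteria are dual to $\ell_\infty$ regression and to a block version of it (cf.~\cite{Sag}). For $\ell_\infty$ regression, reweighting methods that resemble MA need $\tO(n^{1/3}\eps^{-2/3}+\eps^{-2})$ or $\tO(d^{1/3}\eps^{-1}+\eps^{-2})$ iterations~\cite{EV,ENV}. An accelerated second-order method needs $\tO(d^{1/3}\eps^{-2/3})$ linear solves~\cite{JLS}; see~\cite{MP} for the block version. Interior-point methods~\cite{LP,Sag,LS} reach high accuracy quickly, and for the c-criterion with rank-one $A_i$ their bounds are better than ours. However, they use the explicit form of the criterion. For criteria such as A, their Newton systems also cost much more than a gradient.

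The main contribution of this work is the following set of results, valid under (A1)--(A4) for $\eps\le1/d$.
\begin{itemize}
\item An accelerated multiplicative algorithm finds an $\eps$-optimal design with $\tO(d^{1/4}\eps^{-1/2})$ evaluations (Theorem~\ref{thm:ama}). For the criteria in~\eqref{eq:examples}, an evaluation costs about as much as a step of MA. To our knowledge, this is the first data-independent $\eps^{-1/2}$ bound for a first-order method for the A-criterion.
\item A level method needs only $\tO((d/\eps)^{1/3})$ oracle calls (Theorem~\ref{thm:level}). Thus $k\ge\widetilde\Omega(d^{2/3})$ calls give accuracy $\tO(d/k^3)$.
\item No deterministic method does essentially better over the class until $k$ is nearly $d^2$, where cutting-plane methods take over (Theorem~\ref{thm:lower}). The deterministic oracle complexity is therefore $\min\{(d/\eps)^{1/3},d^2\}$ up to powers of $L$ (Corollary~\ref{cor}).
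\end{itemize}

The upper bounds start from the inequality behind Zhao's monotonicity proof. Together with the concavity of $\phi$, it controls how much the gradient can change, and this control replaces the Lipschitz condition. We then let the unnormalized weights only increase, and use a small log-determinant term to pay for the directions in which the moment matrix is still too small.

Several of our tools are borrowed. Algorithm~\ref{alg:ama} uses an extragradient step~\cite{Nem}, the link between optimism and acceleration~\cite{JRGS}, and a second-order correction of exponential weights~\cite{SL}. Increasing weights also appear in~\cite{EV}. Algorithm~\ref{alg:level} combines an accelerated level method~\cite{Lan} with the stability of Steiner points of nested sets~\cite{BKLLS}. The possibility of rates beyond $k^{-2}$ for smooth functions on an $\ell_1$ ball was raised by Guzm\'an~\cite{Guz}. We recall, but have not verified, that Mart\'inez-Rubio, Bullins, Guzm\'an and Molina recently treated that question using stable selections from nested sets, and we claim no priority for this mechanism. The lower bound uses a resisting oracle~\cite{NY}.

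\section{Proof of the Upper Bounds}\label{sec:upper}

Let $e$ be the all-ones vector, $e_i$ the $i$-th coordinate vector, and $|x|:=\|x\|_1$. Operations on vectors are entrywise, and $\circ$ is the entrywise product. For any $x>0$, normalized or not, define
\[
f(x):=\phi(M(x)),\quad G(x):=\nabla\phi(M(x)),\quad g_i(x):=\ip{G(x)}{A_i},\quad \ell_i(x):=\ip{M(x)^{-1}}{A_i}.
\]
Thus $g=\nabla f\ge0$. The vector $\ell$ of \emph{leverage scores} is the gradient of $\ln\det M(x)$, and it is nonincreasing in $x$. Let
\[
D(x,y):=f(y)+\ip{g(y)}{x-y}-f(x)\ge0 .
\]
Part (a) of the next lemma is a form of the estimate in the proof of \cite[Theorem~1]{Zhao}. The proof of the lemma is in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $\phi$ be concave and satisfy (A1)--(A3). It need not be homogeneous. For all $x,y>0$ and $A\succeq0$,
\begin{enumerate}[label=(\alph*)]
\item $D(x,y)\le\ip{G(y)}{M(x-y)M(x)^{-1}M(x-y)}\le\sum_ig_i(y)(x_i-y_i)^2/x_i$;
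\item $\sum_ix_i\big(\sqrt{g_i(x)}-\sqrt{g_i(y)}\big)^2\le D(x,y)$;
\item $\big(\sqrt{\ip{G(x)}{A}}-\sqrt{\ip{G(y)}{A}}\big)^2\le\ip{M(x)^{-1}}{A}\,D(x,y)$;
\item $f(x+e_i/\ell_i(x))\ge f(x)+g_i(x)/(2\ell_i(x))$ for all $i$.
\end{enumerate}
\end{lemma}

From now on we assume (A1)--(A4). Homogeneity and concavity give
\begin{equation}\label{eq:euler}
f(x)\le f^*|x|,\qquad \ip{g(y)}{y}=f(y),\qquad \ip{g(y)}{x}=f(x)+D(x,y)\ge f(x).
\end{equation}

\subsection{Reduction to epochs}\label{sec:epochs}

Both algorithms have the same outer structure. Fix $\delta\in(\eps/4,1/2]$, and suppose that $\phi$ is scaled so that $f^*\le1+2\delta$. Define
\[
J:=\lceil20L\rceil,\qquad \kappa:=1+3J\delta d,\qquad \eta:=\kappa/d,\qquad \nu:=\kappa/\delta,\qquad \xin:=(\delta/n)e .
\]
Since $\eps\le1/d$, we have $d\le\nu=O(L/\eps)$.

An \emph{epoch} maps a point $x^0>0$ to a point $x\ge x^0$ with $|x-x^0|\le1$. A \emph{test} runs $J$ consecutive epochs from $\xin$. It \emph{succeeds} if its final point satisfies $f(x)\ge|x|$. All iterates of a test lie in $\mathcal X:=\{x\ge\xin:\ |x|\le J+1\}$. Since $\ln(n/\delta)\le L$ and $\ln(J+1)\le2L$,
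\begin{equation}\label{eq:range}
\xin\le x\le\exp(3L)\,\xin,\qquad\forall\,x\in\mathcal X .
\end{equation}
We measure progress by the potential
\[
P(x):=f(x)-|x|+\frac\delta d\ln\frac{\det M(x)}{\det M(\xin)} .
\]
By~\eqref{eq:range}, its last term lies in $[0,3L\delta]$ on $\mathcal X$. Also, $P(\xin)\ge-\delta$.

We want a test to succeed whenever $f^*>1+\delta$. In that case, fix $w^*>0$ with $|w^*|=1$ and $f(w^*)\ge1+\delta$. This point is used only in the analysis. Let
\[
R(x):=1+\ip{\ell(x)}{w^*}/d .
\]
The function $R$ is nonincreasing and at least $1$. Since $x_i\ell_i(x)\le d$, we have $R(\xin)\le1+n/\delta\le\exp(L)$. By~\eqref{eq:euler},
\begin{equation}\label{eq:slope}
\ip{g(y)-e+(\delta/d)\ell(x)}{w^*}\ge\delta R(x),\qquad\forall\,x,y>0 .
\end{equation}

Call $x^0$ \emph{safe} if $x^0\ge\xin$, $|x^0|\le J$ and $P(x^0)\ge-\delta-(J-1)\delta/4$. Given a safe $x^0$, call $x$ \emph{acceptable} if
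\[
x\ge x^0,\qquad|x-x^0|\le1,\qquad P(x)\ge P(x^0)-\delta/4 .
\]
An epoch is \emph{valid} if, whenever $1+\delta<f^*\le1+2\delta$ and $x^0$ is safe, it returns an acceptable $x$ such that
\begin{equation}\label{eq:valid}
P(x)\ge P(x^0)+\delta/4\qquad\text{or}\qquad R(x)\le R(x^0)/2 .
\end{equation}

\begin{prop}\label{prop:outer}
An $\eps$-optimal design can be computed with $O(L^2)$ valid epochs and $O(L)$ further evaluations of $f$.
\end{prop}

\begin{proof}
We first show that a test succeeds if $f^*>1+\delta$. By induction, each of its epochs starts at a safe point. At most $L/\ln2\le3L/2$ epochs can halve $R$. Hence the final point satisfies
\[
P(x)\ge-\delta+(J-3L)\delta/4\ge3L\delta,
\]
which implies $f(x)\ge|x|$.

Now consider the unscaled criterion. We maintain a bound $\bar f\ge f^*$, starting with $\bar f:=f(e)\le nf^*$ and $\delta:=1/2$. Set $\Lambda:=\bar f/(1+2\delta)$ and run a test on $\phi/\Lambda$.
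\begin{itemize}
\item If the test fails, then $f^*\le(1+\delta)\Lambda$. We replace $\bar f$ by this number and repeat.
\item If it succeeds, then $w:=x/|x|$ satisfies $f(w)\ge\Lambda\ge(1-2\delta)f^*$. We output $w$ if $2\delta\le\eps$. Otherwise we halve $\delta$ and repeat.
\end{itemize}
Each failure multiplies $\bar f$ by at most $\exp(-\delta/2)$. So there are at most $4\ln n$ failures with $\delta=1/2$. Each later value of $\delta$ begins with $\bar f\le(1+4\delta)f^*$, and so has at most $8$ failures. Thus there are $O(L)$ tests, each with $J=O(L)$ epochs.
\end{proof}

For an epoch that starts at $x^0$, write
\[
M_0:=M(x^0),\qquad c:=e+\ell(x^0)/d .
\]
Then $\ip{c}{w^*}=R(x^0)$, and $\ell(x)\le dc$ for all $x\ge x^0$. The next lemma controls the gradient at acceptable points.

\begin{lemma}\label{lem:stable}
If $x^0$ is safe and $x$ is acceptable, then
\[
g(x)+\eta\,\ell(x)\le4\kappa c\qquad\text{and}\qquad G(x)\preceq2G(x^0)+8\eta M_0^{-1}.
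\]
\end{lemma}

\begin{proof}
Every acceptable point, including $x^0$, satisfies
\begin{equation}\label{eq:gap}
f^*|x|-f(x)\le2\delta|x|-P(x)+3L\delta\le\delta(2J+3+J/4+3L)\le3J\delta\le\eta .
\end{equation}
Lemma~\ref{lem:basic}(d) and the first inequality in~\eqref{eq:euler} now give $g_i(x)\le2f^*+2\eta\ell_i(x)$. Since $f^*\le2$, we get $g_i(x)+\eta\ell_i(x)\le4+3\kappa\ell_i(x)/d\le4\kappa c_i$.

Next, let $y:=x+x^0$. By~\eqref{eq:euler} and~\eqref{eq:gap},
\[
D(x,y)+D(x^0,y)=f(y)-f(x)-f(x^0)\le2\eta .
\]
For $a\in\bbR^d$, apply Lemma~\ref{lem:basic}(c) with $A=aa^\top$ to the pairs $(x,y)$ and $(x^0,y)$. Since $M(x)\succeq M_0$, we obtain
\[
(a^\top G(x)a)^{1/2}\le(a^\top G(x^0)a)^{1/2}+(4\eta\,a^\top M_0^{-1}a)^{1/2}.
\]
Squaring proves the second claim.
\end{proof}

\subsection{An accelerated multiplicative algorithm}

Algorithm~\ref{alg:ama} updates a probability vector $p$ multiplicatively, and accumulates rescaled copies of it in $x$. It uses
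\[
q(x):=\nabla P(x)/c,\qquad \tD(x,y):=P(y)+\ip{\nabla P(y)}{x-y}-P(x).
\]
Its key feature is that only the coordinates in which $x$ grows quickly are damped. The error in the other coordinates is absorbed by Lemma~\ref{lem:basic}(b). The damping costs little because, by~\eqref{eq:range}, no coordinate can grow quickly for long.

\begin{algorithm}[t]
\caption{One Epoch of the Accelerated Multiplicative Algorithm}\label{alg:ama}
\textbf{Input}: $x^0>0$. Set $K:=\lceil60Ld^{1/4}\nu^{1/2}\rceil$, $\alpha:=8L/\delta$, $\beta:=K/(50\kappa\alpha)$, $x:=x^0$ and $p:=e/n$.

\textbf{Repeat $K$ times, then return $x$}:
\begin{enumerate}
\item For $t\in[0,1/K]$, let $\hat p(t)$ be the probability vector proportional to $p\circ\exp(\alpha t\,q(x))$, and let $x(t):=x+t\,\hat p(t)/c$.
\item If $\tD(x,x(1/K))\le2\delta/K$, take $t:=1/K$. Otherwise, find by bisection a $t\in(0,1/K)$ with $\delta/K\le\tD(x,x(t))\le2\delta/K$.
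\item Set $x^+:=x(t)$, $\xi:=\alpha t\,(q(x^+)-q(x))$ and $S:=\{i:\ x_i^+>(1+\beta)x_i\}$.
\item Let $p^+$ be the probability vector with $p_i^+\propto\hat p_i(t)\exp(\xi_i-\xi_i^2\,\mathbf 1\{i\in S\})$. Set $(x,p):=(x^+,p^+)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Acceleration]\label{thm:ama}
Assume (A1)--(A4) and $0<\eps\le1/d$. With Algorithm~\ref{alg:ama} as its epoch, the scheme of Proposition~\ref{prop:outer} finds an $\eps$-optimal design using
\[
O\big(L^{9/2}\,d^{1/4}\,\eps^{-1/2}\big)
\]
evaluations of $f$, $\nabla f$, $\ln\det M$ and $\ell$, with $O(n)$ further operations per evaluation.
\end{theorem}

\begin{proof}
The criterion $\phi+(\delta/d)\ln\det$ is concave and satisfies (A1)--(A3). Hence Lemma~\ref{lem:basic} holds with $(g,D)$ replaced by $(\gamma,\tD)$, where $\gamma:=g+(\delta/d)\ell=\nabla P+e$. Since $c\ge e$, every iterate satisfies $x\ge x^0$ and $|x-x^0|\le1$. To prove validity, suppose that $f^*>1+\delta$ and that $x^0$ is safe.

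\emph{One step.} Consider a step from an acceptable point $x$. Write $\tD:=\tD(x,x^+)\le2\delta/K$, $\hat p:=\hat p(t)$, $v:=\sqrt{\gamma(x)}$ and $v^+:=\sqrt{\gamma(x^+)}$. By Lemma~\ref{lem:stable} and Lemma~\ref{lem:basic}(c),
\[
v_i^2\le4\kappa c_i,\qquad (v_i^+-v_i)^2\le dc_i\tD\le\kappa c_i .
\]
Thus $(v_i^++v_i)^2\le25\kappa c_i$, and so
\begin{equation}\label{eq:xi}
\xi_i^2\le\frac{25\kappa\alpha^2t^2}{c_i}\,(v_i^+-v_i)^2\le\chi:=\frac{3200L^2\nu d}{K^3}.
\end{equation}
Since $1/\beta=400L\nu/K$ and $\nu\ge d$, the choice of $K$ gives
\begin{equation}\label{eq:chi}
\chi\,(1+1/\beta)\le\frac{3200}{60^3}+\frac{3200\cdot400}{60^4}<\frac14 .
\end{equation}
In particular, $|\xi_i|\le1/2$. For $i\notin S$ we have $t\hat p_i/c_i\le\beta x_i$. So~\eqref{eq:xi} and Lemma~\ref{lem:basic}(b) yield
\begin{equation}\label{eq:slow}
\sum_{i\notin S}\hat p_i\xi_i^2\le\frac{25\kappa\alpha^2\beta}{K}\sum_ix_i(v_i^+-v_i)^2\le\frac\alpha2\,\tD .
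\end{equation}

Let $W_1$ and $W_2$ be the normalizing sums in Steps 1 and 4. Since $\sum_i\hat p_i\ln(\hat p_i/p_i)\ge0$, we have $\ln W_1\le\alpha t\ip{\hat p}{q(x)}$. For $|s|\le1/2$, we have $\exp(s-s^2)\le1+s$ and $\exp(s)\le1+s+s^2$. With~\eqref{eq:slow}, this gives $\ln W_2\le\ip{\hat p}{\xi}+\alpha\tD/2$. Therefore
\[
\alpha^{-1}\ln(W_1W_2)\le\ip{\nabla P(x^+)}{x^+-x}+\tD/2=P(x^+)-P(x)-\tD/2 .
\]
On the other hand, $\ln(p_i^+/p_i)=\alpha t\,q_i(x^+)-\xi_i^2\mathbf 1\{i\in S\}-\ln(W_1W_2)$. Hence, for every $i$,
\begin{equation}\label{eq:onestep}
P(x^+)-P(x)\ge t\,q_i(x^+)+\frac{\tD}{2}-\frac1\alpha\Big(\ln\frac{p_i^+}{p_i}+\chi\,\mathbf 1\{i\in S\}\Big).
\end{equation}

\emph{Summation.} Let step $j$ have length $t_j$, divergence $\tD_j$ and endpoint $x^j$. Suppose that $x^0,\dots,x^{k-1}$ are acceptable, and sum~\eqref{eq:onestep} over the first $k$ steps. The logarithms sum to at most $\ln n\le L$. By~\eqref{eq:range}, each $i$ belongs to $S$ at most $3L/\ln(1+\beta)\le3L(1+1/\beta)$ times. By~\eqref{eq:chi}, the terms containing $\chi$ therefore sum to at most $L$.

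Now average over $i$ with the probabilities $c_iw_i^*/R(x^0)$. Using~\eqref{eq:slope}, the monotonicity of $R$ and $2L/\alpha=\delta/4$, we get
\begin{equation}\label{eq:sum}
P(x^k)-P(x^0)\ge\sum_{j=1}^k\Big(t_j\,\delta\,\frac{R(x^k)}{R(x^0)}+\frac{\tD_j}{2}\Big)-\frac\delta4 .
\end{equation}
Thus $x^k$ is acceptable, and by induction~\eqref{eq:sum} holds for $k=K$. Every step has $t_j=1/K$ or $\tD_j\ge\delta/K$. If $R(x^K)>R(x^0)/2$, each summand is at least $\delta/(2K)$, and so $P(x^K)\ge P(x^0)+\delta/4$. This proves~\eqref{eq:valid}.

\emph{Cost.} This part uses only $f^*\le2$. On $\mathcal X$ we have $x_i\ge\delta/n$ and $\gamma_i(x)\le(f(x)+\delta)/x_i\le\exp(O(L))$. By Lemma~\ref{lem:basic}(a) and (b), $\gamma$ is then Lipschitz on $\mathcal X$ with constant $\exp(O(L))$. The same follows for $t\mapsto x(t)$ and for $t\mapsto\tD(x,x(t))$, and the last function vanishes at $t=0$. The bisection keeps one endpoint with value below $\delta/K$ and one with value above $2\delta/K$. It therefore stops after $O(L)$ evaluations. Since $K=O(L^{3/2}d^{1/4}\eps^{-1/2})$, Proposition~\ref{prop:outer} completes the proof.
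\end{proof}

\begin{remark}
For the A-criterion with rank-one $A_i$ given in factored form, one evaluation takes $O(nd^2)$ operations. The total is then $\tO(nd^{9/4}\eps^{-1/2})$, counting exponentials and logarithms as single operations.
\end{remark}

\subsection{A level method with a cubic rate}

We next replace the multiplicative update by a rule that uses all past gradients. Let $B$ be a linear map from $\bbR^n$ to a Euclidean space, let $\|u\|:=\|Bu\|_2$, and let $\zeta$ be a standard Gaussian vector in that space. For a nonempty polytope $Z\subset\bbR^n$, let $u_Z(\zeta)$ be the lexicographically first maximizer of $\ip{\zeta}{Bu}$ over $Z$. Define
\[
s(Z):=\bbE\,u_Z(\zeta)\in Z .
\]
Then $Bs(Z)$ is the Steiner point of $BZ$. The following variant of an estimate in~\cite{BKLLS} is proved in Appendix~\ref{app:steiner}.

\begin{lemma}\label{lem:steiner}
Let $Z_0\supseteq\dots\supseteq Z_N$ be nonempty polytopes. Suppose that $Z_0$ is the convex hull of $n$ points $u$ with $\|u\|\le\rho$. Then
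\[
\sum_{k=1}^N\|s(Z_k)-s(Z_{k-1})\|\le8\rho\sqrt{\ln(2N)\ln(2n)} .
\]
\end{lemma}

In an epoch that starts at $x^0$, we take
\[
\bar G:=G(x^0)+\eta M_0^{-1},\qquad Bu:=M_0^{-1/2}M(u)\,\bar G^{1/2},
\]
with the Frobenius norm on matrices. Thus
\begin{equation}\label{eq:norm}
\|u\|^2=\ip{\bar G}{M(u)M_0^{-1}M(u)}\ \ge\ \eta\,\|M_0^{-1/2}M(u)M_0^{-1/2}\|_F^2 .
\end{equation}
Let $K:=\lceil CL(\nu d)^{1/3}\rceil$, $r:=\sqrt{\delta K/128}$ and $\Sigma:=20\sqrt{\kappa d}\,\ln(4Kn)$. Since $\nu\ge d$ and $\ln(\nu dn)=O(L)$, we can fix the absolute constant $C$ so large that
\begin{equation}\label{eq:K}
\Sigma\le Kr\qquad\text{and}\qquad1+\Sigma/\sqrt\kappa\le K/8 .
\end{equation}

\begin{algorithm}[t]
\caption{One Epoch of the Level Method}\label{alg:level}
\textbf{Input}: $x^0>0$. Set $x:=x^0$, $Z:=\{u\ge0:\ \ip cu=1\}$ and $z:=s(Z)$.

\textbf{Repeat until $K$ serious steps or $2K$ iterations have been made, then return $x$}:
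\begin{enumerate}
\item Call the oracle at $M(y)$, where $y:=x+z/K$.
\item Replace $Z$ by $\{u\in Z:\ \ip{g(y)-e+(\delta/d)\ell(x)}{u}\ge\delta/2\}$. If $Z=\emptyset$, return $x$.
\item Let $z^+:=s(Z)$. If $\|z^+-z\|\le r$, replace $x$ by $x+z^+/K$ (a \emph{serious step}).
\item Set $z:=z^+$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Cubic rate]\label{thm:level}
Assume (A1)--(A4) and $0<\eps\le1/d$. With Algorithm~\ref{alg:level} as its epoch, the scheme of Proposition~\ref{prop:outer} is deterministic and finds an $\eps$-optimal design using
\[
O\big(L^{10/3}\,(d/\eps)^{1/3}\big)
\]
oracle calls.
\end{theorem}

\begin{proof}
An epoch makes at most $2K+1=O(L^{4/3}(d/\eps)^{1/3})$ calls. Its iterates satisfy $x\ge x^0$ and $|x-x^0|\le1$. It remains to prove validity, so suppose that $f^*>1+\delta$ and that $x^0$ is safe.

\emph{Movement of $z$.} The initial polytope has vertices $e_i/c_i$. Since $A_iM_0^{-1}A_i\preceq\ell_i(x^0)A_i$, Lemma~\ref{lem:stable} gives
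\[
\|e_i\|^2\le\ell_i(x^0)\big(g_i(x^0)+\eta\ell_i(x^0)\big)\le4\kappa d\,c_i^2 .
\]
By Lemma~\ref{lem:steiner}, the sum of $\|z^+-z\|$ over the epoch is at most $16\sqrt{\kappa d}\ln(4Kn)\le\Sigma$. By~\eqref{eq:K}, at most $K$ iterations have $\|z^+-z\|>r$. So the epoch ends either with $Z=\emptyset$ or with $K$ serious steps.

\emph{One serious step.} Let $x$ be acceptable, and let $x^+:=x+z^+/K$ be a serious step. By Lemma~\ref{lem:basic}(c), applied to rank-one matrices, and Lemma~\ref{lem:stable},
\[
G(y)\preceq2G(x)+2D(x,y)M_0^{-1}\preceq16\,\bar G+2D(x,y)M_0^{-1}.
\]
We have $\|x^+-y\|\le r/K$ and $M(x^+)\succeq M_0$. Hence Lemma~\ref{lem:basic}(a), \eqref{eq:norm} and $\eta\ge\delta$ give
\[
D(x^+,y)\le\Big(16+\frac{2D(x,y)}{\eta}\Big)\frac{r^2}{K^2}\le\frac{\delta}{8K}+D(x,y).
\]
By~\eqref{eq:euler}, $f(x^+)-f(x)=\ip{g(y)}{z^+}/K+D(x,y)-D(x^+,y)$. By concavity, $\ln\det M$ increases by at least $\ip{\ell(x^+)}{z^+}/K$. Finally, $z^+$ satisfies the inequality in Step 2. Together these facts yield
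\begin{equation}\label{eq:serious}
P(x^+)-P(x)\ge\frac{3\delta}{8K}+\frac{\delta}{dK}\,\ip{\ell(x^+)-\ell(x)}{z^+}.
\end{equation}

\emph{Summation.} Write the serious steps as $x^j=x^{j-1}+u^j/K$, and suppose that $x^0,\dots,x^{m-1}$ are acceptable. For $x\ge x^0$ we have $\|M_0^{1/2}M(x)^{-1}M_0^{1/2}\|_F\le\sqrt d$. By~\eqref{eq:norm}, it follows that $|\ip{\ell(x)}{u}|\le d\|u\|/\sqrt\kappa$ for every $u\in\bbR^n$. The $u^j$ form a subsequence of the points $z$, so summation by parts gives
\[
\sum_{j=1}^m\ip{\ell(x^j)-\ell(x^{j-1})}{u^j}\ \ge\ -\ip{\ell(x^0)}{u^1}+\sum_{j=1}^{m-1}\ip{\ell(x^j)}{u^j-u^{j+1}}\ \ge\ -d\Big(1+\frac{\Sigma}{\sqrt\kappa}\Big).
\]
By~\eqref{eq:serious} and~\eqref{eq:K},
\[
P(x^m)-P(x^0)\ge\frac{3m\delta}{8K}-\frac\delta8 .
\]
By induction, all iterates are acceptable. After $K$ serious steps, $P$ has increased by at least $\delta/4$.

If instead $Z$ becomes empty, then the point $w^*/R(x^0)$ of the initial polytope has violated the inequality in Step 2 at some iterate $x$. By~\eqref{eq:slope}, $R(x)<R(x^0)/2$. Since $R$ is nonincreasing, the same holds at the returned point. This proves~\eqref{eq:valid}.
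\end{proof}

\begin{remark}
Exact Steiner points are not needed. If each $z\in Z$ satisfies $\|z-s(Z)\|\le\sqrt{\kappa d}/K$, then the total movement grows by at most $4\sqrt{\kappa d}$ and is still at most $\Sigma$. The average of $m$ independent copies of $u_Z(\zeta)$ meets this tolerance with probability at least $1-4K^2/m$, by Chebyshev's inequality. So the method has a randomized implementation that solves a number of linear programs polynomial in $n$, $d$ and $1/\eps$.
\end{remark}

\section{Proof of the Lower Bound}\label{sec:lower}

For a compact convex set $V\subset\bbR^{d\times d}$ with $0\notin V$, define
\[
\phi_V(M):=\min_{H\in V}\tr(H^\top MH).
\]
This criterion is positive, concave, isotonic and homogeneous. The minimizer $H$ is unique, so $\phi_V$ is differentiable with gradient $HH^\top$. The function $(H,X)\mapsto\tr(H^\top X^{-1}H)$ is jointly convex, so $X\mapsto\phi_V(X^{-1})$ is convex. Hence $\phi_V$ satisfies (A1)--(A4). The same formula with $V=\{H:\tr H=1\}$ gives the A-criterion $1/\tr(M^{-1})$.

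\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $0<\eps\le1/d$. Let the $A_i$ be the $d(d-1)$ matrices $\frac12(e_j\pm e_l)(e_j\pm e_l)^\top$ with $j<l$. Suppose that a deterministic algorithm returns an $\eps$-optimal design for every criterion satisfying (A1)--(A4). Then for some such criterion it makes at least
\[
K:=\Big\lfloor\min\Big\{\frac1{48}\Big(\frac d\eps\Big)^{1/3},\ \frac{d^2}{2400\ln d}\Big\}\Big\rfloor
\]
oracle calls.
\end{theorem}

\begin{proof}
Suppose that $K\ge1$ and that the algorithm always makes fewer than $K$ calls. Treat the moment matrix of its output as one more query, repeated if necessary, so that there are $K$ queries $M_1,\dots,M_K$. By homogeneity, we may assume that $\tr M_t=1$. Write $\ip XY_t:=\tr(X^\top M_tY)$, with norm $\|\cdot\|_t$.

Let $U_1,\dots,U_N$ be the standard basis of the strictly upper triangular matrices, where $N=d(d-1)/2$. Set $\rho:=24\eps K$ and $\omega:=9K/N$. The choice of $K$ gives
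\begin{equation}\label{eq:lbpar}
\rho\le\frac12,\qquad\frac{6\rho^2}{d}\le\frac{\eps}{2K},\qquad\omega<\frac1{64\ln d}<\frac14 .
\end{equation}

\emph{Construction.} Fix signs $\sigma_1,\dots,\sigma_K\in\{-1,1\}$, to be chosen later. We define an index $i_t$ and matrices $H_t,\hat H_t$ recursively. Given $M_t$, consider the strictly upper triangular matrices $E$ such that
\begin{equation}\label{eq:orth}
\ip EI_t=0,\qquad\text{and}\qquad\ip E{H_s}_t=\ip E{\hat H_s}_s=\ip E{U_{i_s}}=0\quad\forall\,s<t .
\end{equation}
They form a subspace of codimension at most $3K$. Let $\Pi$ be the orthogonal projection onto it in the Frobenius inner product. Then
\[
\sum_i\big(1-\ip{U_i}{\Pi U_i}\big)\le3K,\qquad\sum_i\|\Pi U_i\|_t^2\le\sum_i\|U_i\|_t^2\le d-1 .
\]
The second bound holds because restricting a positive semidefinite form to a subspace does not increase its trace. By Markov's inequality, there is an index $i_t$ for which $E_t:=\Pi U_{i_t}$ satisfies
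\begin{equation}\label{eq:Et}
\pi_t:=\ip{U_{i_t}}{E_t}\ge1-\omega,\qquad\|E_t\|_t^2\le6/d .
\end{equation}
The indices $i_t$ are distinct, since $\Pi U_{i_s}=0$ for $s<t$. Also, $\|E_t\|_F^2=\pi_t\le1$, and so
\begin{equation}\label{eq:rest}
\sum_{i\ne i_t}\ip{U_i}{E_t}^2=\pi_t-\pi_t^2\le\omega .
\end{equation}
Define
\[
H_t:=(1+\eps t/K)\,I+\rho\,\sigma_tE_t ,
\]
and let $\hat H_t$ minimize $\|\cdot\|_t$ over $\conv\{H_1,\dots,H_t\}$. Answer the query with the value $\|\hat H_t\|_t^2$ and the gradient $\hat H_t\hat H_t^\top$. At the end, let $V:=\conv\{H_1,\dots,H_K\}$. All matrices in $V$ have positive trace, so $0\notin V$.

\emph{The answers agree with $\phi_V$.} Let $s<t$. By~\eqref{eq:orth}, $E_s$ is orthogonal to $I,H_1,\dots,H_{s-1}$ in $\ip\cdot\cdot_s$. Hence $\ip{\hat H_s}{\rho\sigma_sE_s}_s\le\rho^2\|E_s\|_s^2\le6\rho^2/d$. Moreover, $\ip{\hat H_s}{E_t}_s=0$ and $\ip{\hat H_s}{I}_s\ge1-\rho\ge1/2$. By~\eqref{eq:lbpar},
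\[
\ip{\hat H_s}{H_t-H_s}_s\ge\frac{\eps}{2K}-\frac{6\rho^2}{d}\ge0 .
\]
The optimality of $\hat H_s$ gives $\ip{\hat H_s}{H_j-\hat H_s}_s\ge0$ for $j\le s$. The last display extends this to all $j\le K$. So $\hat H_s$ minimizes $\|\cdot\|_s$ over $V$, as required.

\emph{The output has a small value.} For every $t$,
\begin{equation}\label{eq:lbval}
\phi_V(M_t)\le\|H_t\|_t^2\le(1+\eps)^2+6\rho^2/d\le1+4\eps .
\end{equation}

\emph{Choice of signs.} Let the signs be independent and uniform. Both $i_t$ and $E_t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. For fixed $s$, the sum
\[
Y_s:=\sum_{t>s}\sigma_s\sigma_t\ip{U_{i_t}}{E_s}
\]
therefore has the form $\sum_t\sigma_tb_t$, where each $b_t$ is determined by the earlier signs and $\sum_tb_t^2\le\omega$ by~\eqref{eq:rest}. Since $\cosh u\le\exp(u^2/2)$, successive conditioning gives $\bbE\exp(\theta Y_s-\theta^2\sum_tb_t^2/2)\le1$ for all $\theta\in\bbR$. Taking $\theta=-1/(4\omega)$, we get
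\[
\Pr(Y_s<-1/4)\le\exp(-1/(32\omega))<d^{-2}.
\]
Since $K\le d^2$, we can fix signs for which $Y_s\ge-1/4$ for all $s$.

\emph{A better design.} If $U_{i_t}=e_je_l^\top$, let $a_t:=(e_j+\sigma_te_l)/\sqrt2$. The matrix $M^*:=K^{-1}\sum_ta_ta_t^\top$ is the moment matrix of a design, and $\tr M^*=1$. For every $s$, \eqref{eq:orth} and~\eqref{eq:Et} give
\[
\tr(M^*H_s)=1+\frac{\eps s}{K}+\frac{\rho}{2K}(\pi_s+Y_s)\ge1+6\eps .
\]
By the Cauchy--Schwarz inequality, $\tr(H^\top M^*H)\ge(\tr(M^*H))^2\ge1+12\eps$ for all $H\in V$. Mixing this design with a vanishing fraction of the uniform design shows that $f^*\ge1+12\eps$. Since $\eps\le1/2$, we obtain $(1-\eps)f^*\ge1+5\eps$. By~\eqref{eq:lbval}, the output is not $\eps$-optimal, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $d$ be larger than a suitable absolute constant, $n\ge d(d-1)$ and $0<\eps\le1/d$. Over all problems with $n$ design points and criteria satisfying (A1)--(A4), the deterministic oracle complexity of finding an $\eps$-optimal design is
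\[
\min\{(d/\eps)^{1/3},\ d^2\}
\]
up to factors polynomial in $L$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, with design points repeated if $n>d(d-1)$. One upper bound is Theorem~\ref{thm:level}.

For the other, use the center-of-gravity method. For a bounded concave function on an $m$-dimensional convex body, it finds a point whose error is at most $\eps$ times the variation of the function, using $O(m\ln(2/\eps))$ oracle calls at interior points~\cite[Section~2.1]{Bub}. Apply it to $\conv\{A_1,\dots,A_n\}$, whose dimension is at most $d(d+1)/2$. The relative interior of this set consists of positive definite matrices, and $\phi$ takes values in $(0,f^*]$ there.
\end{proof}

\section{Discussions and Open Problems}\label{sec:discuss}

Conditions (A1)--(A3) were introduced to explain why one algorithm is monotonic. For information functions and $\eps\le1/d$, they also suffice for acceleration and determine the deterministic oracle complexity up to logarithmic factors. Singular optimal designs need no special treatment, because all weights remain positive. This avoids the coordinate dropping discussed in \cite[Section~3]{Zhao}. It does not answer the questions posed there about the unmodified MA.

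Our results have the following limits. Theorem~\ref{thm:level} counts oracle calls, and its iterations are far more expensive than those of MA. Theorem~\ref{thm:lower} concerns the whole class, and gives no lower bound for a single explicitly known criterion. The constants and the powers of $L$ are not optimized, and we make no claim about numerical performance. Three questions remain.
\begin{itemize}
\item (Cheap iterations) Can $\tO((d/\eps)^{1/3})$ evaluations be achieved with $\tO(n)$ further work per evaluation, or does Theorem~\ref{thm:ama} give the right order for such methods?
\item (Randomization) Does Theorem~\ref{thm:lower} hold for randomized algorithms? Our construction depends on the queries.
\item (Lower accuracy) Is the bound of Theorem~\ref{thm:level} attainable for all $\eps>1/d$? Applying the theorem with $\eps=1/d$ gives only $\tO(d^{2/3})$ in that range.
\end{itemize}

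\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

By the chain rule, $\nabla\psi(M^{-1})=M\nabla\phi(M)M$. So (A2) gives $\nabla\phi(M)\succeq0$. The gradient inequality for $\psi$ at $M^{-1}$ reads
\begin{equation}\label{eq:minor}
\phi(N)\ge\phi(M)+\ip{\nabla\phi(M)}{M-MN^{-1}M},\qquad\forall\,M,N\succ0 .
\end{equation}

(a) Take $M=M(y)$ and $N=M(x)$ in~\eqref{eq:minor}, and use $N-2M+MN^{-1}M=(N-M)N^{-1}(N-M)$. This gives the first inequality. The second follows from the MCS inequality \cite[Lemma~3]{Zhao}, in the form
\[
M(u)M(x)^{-1}M(u)\preceq\sum_i\frac{u_i^2}{x_i}A_i,\qquad\forall\,u\in\bbR^n .
\]
This is the Schur complement condition for the positive semidefinite matrix $\sum_i\left(\begin{smallmatrix}x_i&u_i\\u_i&u_i^2/x_i\end{smallmatrix}\right)\otimes A_i$.

For (b) and (c), we use two facts. The concavity of $\phi$ gives
\begin{equation}\label{eq:major}
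\phi(N)\le f(x)+D(x,y)+\ip{G(y)}{N-M(x)},\qquad\forall\,N\succ0 .
\end{equation}
Also, for $a,b\ge0$,
\begin{equation}\label{eq:sup}
\sup_{s>0}\ \{a(1-1/s)-b(s-1)\}=(\sqrt a-\sqrt b)^2 .
\end{equation}

(b) For a vector $s>0$, part (a) applied to $D(s\circ x,x)$ gives $f(s\circ x)\ge f(x)+\sum_ix_ig_i(x)(1-1/s_i)$. With~\eqref{eq:major}, we get
\[
D(x,y)\ge\sum_ix_i\big(g_i(x)(1-1/s_i)-g_i(y)(s_i-1)\big).
\]
Now apply~\eqref{eq:sup} in each coordinate.

(c) Assume $A\ne0$. Let $M:=M(x)$ and $\mu:=\ip{M^{-1}}{A}$. For $s>0$, let $t:=(s-1)/\mu$ and $N:=M+tA$. Each eigenvalue $b$ of $M^{-1/2}AM^{-1/2}$ lies in $[0,\mu]$. Hence $N\succ0$ and $tb/(1+tb)\ge tb/(1+t\mu)$. It follows that $M-MN^{-1}M\succeq\frac{t}{1+t\mu}A$, and~\eqref{eq:minor} gives
\begin{equation}\label{eq:ray}
\phi(M+tA)\ge f(x)+\ip{G(x)}{A}\,(1-1/s)/\mu .
\end{equation}
With~\eqref{eq:major}, we get $\mu D(x,y)\ge\ip{G(x)}{A}(1-1/s)-\ip{G(y)}{A}(s-1)$. Now apply~\eqref{eq:sup}.

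(d) Take $A=A_i$ and $s=2$ in~\eqref{eq:ray}. \qed

\section{Proof of Lemma~\ref{lem:steiner}}\label{app:steiner}

Let $h_k(\zeta):=\max_{u\in Z_k}\ip{\zeta}{Bu}$. This function is Lipschitz, and its gradient is $Bu_{Z_k}(\zeta)$ almost everywhere. Gaussian integration by parts gives $Bs(Z_k)=\bbE[\zeta\,h_k(\zeta)]$. Hence there are unit vectors $b_k$ such that
\[
\|s(Z_k)-s(Z_{k-1})\|=\bbE\big[\ip{\zeta}{b_k}\,(h_{k-1}(\zeta)-h_k(\zeta))\big].
\]
Write $Z_0=\conv\{u^1,\dots,u^n\}$ with $\|u^i\|\le\rho$. The differences $h_{k-1}-h_k$ are nonnegative, and their sum is at most $2\max_i|\ip{\zeta}{Bu^i}|$. Therefore
\[
\sum_{k=1}^N\|s(Z_k)-s(Z_{k-1})\|\le2\,\bbE\Big[\max_k|\ip{\zeta}{b_k}|\cdot\max_i|\ip{\zeta}{Bu^i}|\Big].
\]
If $X_1,\dots,X_m$ are centered Gaussian variables with variance at most $1$, then $\bbE\exp(X_j^2/4)\le\sqrt2$. Jensen's inequality then gives $\bbE\max_jX_j^2\le4\ln(2m)$. The Cauchy--Schwarz inequality completes the proof. \qed

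\end{document}
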